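\documentclass[12pt, leqno]{amsart}

\usepackage{amssymb, amsfonts, amsthm}

\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{proposition}[thm]{Proposition}

\makeatletter
\let\c@equation\c@thm
\makeatother
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of a division-free algorithm for Pfaffians]
{A short proof of Prze\'zdziecki's division-free algorithm for Pfaffians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\bf Abstract.}
Prze\'zdziecki's algorithm alternates truncation with matrix multiplication
to compute the product of the Pfaffians of two $2n\times 2n$ skew-symmetric
matrices (with zero diagonal, over a commutative ring). We give a short proof
of its correctness. The truncated iterates are the coefficients of Pfaffian
cofactors taken from one polynomial matrix. A single Laplace expansion gives
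the whole recursion, and the output is found by comparing degrees.

The same argument proves Bird's theorem on determinants. It also gives the
coefficients of $\pf(\lambda C-A)$ for skew-symmetric $A$ and $C$ with $C$
invertible.

\vspace{7pt}
{\bf Mathematics Subject Classification.} 15A15.

\vspace{7pt}
{\bf Keywords.}
Pfaffian, Division-free algorithms, Cofactors, Characteristic polynomial.

\vspace{15pt}

\section{Introduction}
\label{section-introduction}

We work over a commutative ring $R$ with $1$. As is usual for Pfaffians,
skew-symmetric matrices are required to have zero diagonal. Bird's truncation
\cite{bird} of a square matrix $X$ is the upper triangular matrix $\mu(X)$ with
$$
  \mu(X)_{ij}=X_{ij}\quad(i<j),
  \qquad\qquad
  \mu(X)_{ii}=-\sum_{k>i}X_{kk}.
$$
His algorithm starts from an $n\times n$ matrix $F^1_A=A$ and repeats the step
$F^{p+1}_A=\mu(F^p_A)A$.

\begin{theorem}[Bird \cite{bird}]\label{theorem-bird}
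  The $(1,1)$ entry of $F^n_A$ is $(-1)^{n-1}\det A$, and all its other
  entries vanish.
\end{theorem}

Prze\'zdziecki \cite{przezdziecki} obtained an algorithm for Pfaffians by
letting two matrices take turns as the multiplier:
$$
  F^{1,0}_{AB}=A,\qquad
  F^{p,p}_{AB}=\mu(F^{p,p-1}_{AB})B,\qquad
  F^{p+1,p}_{AB}=\mu(F^{p,p}_{AB})A.
$$
The purpose of this note is to give a simpler proof of his theorem.

\begin{theorem}[Prze\'zdziecki \cite{przezdziecki}]\label{theorem-main}
  For any skew-symmetric $2n\times 2n$ matrices $A$ and $B$, the $(1,1)$ entry
  of $F^{n,n}_{AB}$ is $-\pf A\cdot\pf B$, and all its other entries vanish.
\end{theorem}

The proof in \cite{przezdziecki}, the only one we know in the literature, is
modelled on Bird's. It expresses the entries of the odd and of the even
iterates as sums, over subsequences, of products of Pfaffians. The two
formulas are verified by two inductive steps, each with its own expansion,
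sign computation and bijection between index sets. It is noted there that one
could instead adapt the combinatorial argument of Rote \cite{rote}.

Our proof needs no sums over subsequences and no bijections. We put $A$ and
$B$ into one skew-symmetric matrix $M$ depending on a variable $t$, and
multiply $M$ by a matrix of cofactors. Since a Pfaffian with a repeated index
vanishes, the product consists of two triangular blocks, and this
triangularity gives both steps of the algorithm at once. The sums on the
diagonal of $\mu$ telescope.

The ingredients are classical. Cofactors of nested principal submatrices of
the characteristic matrix underlie the Samuelson--Berkowitz algorithm for
determinants (see \cite{rote}), and coefficients of such cofactors also appear
in Ikenmeyer's branching program \cite{ikenmeyer}. Cramer's rule for Pfaffians
is due to Jacobi (see Knuth \cite[Section 6]{knuth}, whose notation by words we
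use). B\"ar \cite{bar} expands the Pfaffian adjugate of a characteristic
matrix to obtain an algorithm that divides by integers. Block matrices of the
shape of $M$ occur in minor summation formulas, see Okada
\cite[Lemma 3.1]{okada}, although we use no such formula. What we add is the
observation that the cofactors of $M$ obey Prze\'zdziecki's recursion. In
Section \ref{section-characteristic} we apply the same argument to Theorem
\ref{theorem-bird} and to characteristic polynomials.

\section{Proof of Theorem \ref{theorem-main}}
\label{section-proof}

For a skew-symmetric matrix $M$ and a word $\alpha=\alpha_1\cdots\alpha_r$ in
its indices, write $M[\alpha]$ for the matrix with entries
$M_{\alpha_i\alpha_j}$. Recall that $\pf M[\alpha]$ is alternating in the
letters of $\alpha$, so it vanishes if a letter is repeated, and that it is
$1$ for the empty word. If $\alpha$ consists of an odd number $r$ of distinct
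letters and $y$ is any index, the Laplace expansion along the last column
\cite[(2.4)]{okada} reads
\begin{equation}\label{equation-laplace}
  \pf M[\alpha y]=\sum_{s=1}^{r}
     (-1)^{s-1}\pf M[\alpha\setminus\alpha_s]\cdot M_{\alpha_s y},
\end{equation}
where $\alpha\setminus\alpha_s$ is $\alpha$ with $\alpha_s$ deleted. Let
$v(\alpha)$ be the row vector with the cofactor
$(-1)^{s-1}\pf M[\alpha\setminus\alpha_s]$ in position $\alpha_s$, for each
$s$, and with zeros elsewhere. Then (\ref{equation-laplace}) says that the
$y$-th entry of $v(\alpha)M$ is $\pf M[\alpha y]$.

\medskip

{\bf The cofactors.}
Put $N=2n$ and consider the skew-symmetric matrix
$$
  M=\begin{bmatrix} tA & I\\ -I & -tB\end{bmatrix}
$$
over $R[t]$, with indices $1,\dots,N,1',\dots,N'$. Let $\omega_N$ be the empty
word and let $\omega_{i-1}=i\,\omega_i\,i'$ for $1\le i\le N$. Thus $\omega_i$
consists of the letters $k$ and $k'$ with $k>i$. Set $d_i=\pf M[\omega_i]$.

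Let $P$ and $Q$ be the $N\times N$ matrices such that the $i$-th row of
$[\,P\;\;Q\,]$ is $v(i\omega_i)$. With $X=tPA$ and $Y=tQB$ we have
$$
  [\,P\;\;Q\,]\,M=[\,X-Q\quad P-Y\,].
$$
The $(i,y)$ entry of this product is $\pf M[i\omega_i y]$, which is $0$ when
$y$ occurs in $i\omega_i$ and is $d_{i-1}$ when $y=i'$. The definition of
$v(i\omega_i)$ and this remark give, respectively:
\begin{enumerate}
\item[(a)] $Q$ is strictly upper triangular, and $P$ is upper triangular with
  $i$-th diagonal entry $d_i$;
\item[(b)] $X-Q$ is strictly lower triangular, and $P-Y$ is lower triangular
  with $i$-th diagonal entry $d_{i-1}$.
\end{enumerate}

\medskip

{\bf The recursion.}
By (a) and (b), $X$ has zero diagonal and agrees with $Q$ above it, so
$\mu(X)=Q$. Likewise $Y$ agrees with $P$ above the diagonal, and
$Y_{kk}=d_k-d_{k-1}$. Hence $\mu(Y)_{ii}=d_i-d_N=d_i-1$, so $\mu(Y)=P-I$.
Substituting for $P$ and $Q$ in the definitions of $X$ and $Y$ gives
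\begin{equation}\label{equation-recursion}
  X=tA+t\,\mu(Y)A,\qquad Y=t\,\mu(X)B.
\end{equation}
Write $X^{(m)}$ and $Y^{(m)}$ for the coefficients of $t^m$. Since $\mu$ is
linear and $Y^{(0)}=0$, equations (\ref{equation-recursion}) yield, for
$p\ge1$,
$$
  X^{(1)}=A,\qquad
  Y^{(2p)}=\mu(X^{(2p-1)})B,\qquad
  X^{(2p+1)}=\mu(Y^{(2p)})A.
$$
This is the recursion of the algorithm. Therefore $F^{p,p}_{AB}=Y^{(2p)}$, and
in particular $F^{n,n}_{AB}=Y^{(N)}$.

\medskip

{\bf The top coefficient.}
The nonzero entries in the $i$-th rows of $P$ and $Q$ are, up to sign,
Pfaffians of order $2(N-i)$, so their degree in $t$ is at most $N-i$. Hence
all rows of $Y=tQB$ after the first have degree less than $N$. By (b), the
first row of $Y$ is the first row of $P$, which also has degree less than $N$,
minus $(d_0,0,\dots,0)$. So $Y^{(N)}$ vanishes outside the position $(1,1)$,
where it is minus the coefficient of $t^N$ in
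$$
  d_0=\pf M[1\cdots N\,N'\cdots1'].
$$
This Pfaffian is homogeneous of degree $N$ in the entries of $M$, so the
blocks $\pm I$ do not contribute to that coefficient. What remains is block
diagonal, and the coefficient is
$$
  \pf A\cdot\pf\,(-B)[N\cdots1]=\pf A\cdot\pf B,
$$
because negating $B$ and reversing its indices each multiply its Pfaffian by
$(-1)^n$. Theorem \ref{theorem-main} follows. \qed

\section{Determinants and characteristic polynomials}
\label{section-characteristic}

With ordinary cofactors in place of Pfaffian ones, the argument proves Theorem
\ref{theorem-bird} together with the following result of
\cite[Proposition 3.1]{przezdziecki}.

\begin{proposition}\label{proposition-det}
  For every $n\times n$ matrix $A$,
  $$
    \det(\lambda I-A)=\lambda^n-\sum_{p=1}^n\lambda^{n-p}\tr F^p_A.
  $$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{theorem-bird} and Proposition
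\ref{proposition-det}]
Take $M=I-tA$ and $d_i=\det M[(i+1)\cdots n]$, with $d_n=1$. Let the $i$-th
row of $P$ be the first row of the adjugate of $M[i\cdots n]$, preceded by
$i-1$ zeros, and put $Y=tPA$. Then $P$ is upper triangular with $i$-th
diagonal entry $d_i$, and $PM=P-Y$ is lower triangular with $i$-th diagonal
entry $d_{i-1}$. As before $\mu(Y)=P-I$, so $Y=tA+t\,\mu(Y)A$ and
$Y^{(p)}=F^p_A$.

The $i$-th row of $P$ has degree at most $n-i$. The degree argument of Section
\ref{section-proof} shows that $F^n_A$ vanishes outside the position $(1,1)$,
where it is minus the coefficient of $t^n$ in $d_0=\det(I-tA)$, that is,
$(-1)^{n-1}\det A$. Finally $\tr Y=\sum_k(d_k-d_{k-1})=1-\det(I-tA)$, and the
proposition follows on putting $t=1/\lambda$.
\end{proof}

For the Pfaffian characteristic polynomial $\pf(\lambda C-A)$, the case in
which all entries of $-C^{-1}$ above the diagonal equal $1$ is
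\cite[Proposition 3.3]{przezdziecki}. The matrix $M$ of Section
\ref{section-proof} handles every invertible $C$.

\begin{proposition}\label{proposition-pf}
  Let $A$ and $C$ be skew-symmetric $2n\times2n$ matrices, with $C$ invertible
  over $R$, and let $B=-C^{-1}$. Then
  $$
    \pf(\lambda C-A)=\pf C\cdot\Big(\lambda^n+
       \sum_{p=1}^n(-1)^{p+1}\lambda^{n-p}\tr F^{p,p}_{AB}\Big).
  $$
\end{proposition}

\begin{proof}
The matrix $B=C^{-1}C(C^{-1})^T$ is skew-symmetric, so the notation of Section
\ref{section-proof} applies. Over $R[t,t^{-1}]$ we have
$$
  U\,M\,U^T=\begin{bmatrix} tA+t^{-1}C & 0\\ 0 & -tB\end{bmatrix}
  \qquad\text{for}\qquad
  U=\begin{bmatrix} I & -t^{-1}C\\ 0 & I\end{bmatrix}.
$$
Since $\pf(UMU^T)=\det U\cdot\pf M$ and $\det U=1$, the sign computation at
the end of Section \ref{section-proof} gives
$$
  d_0=\pf(tA+t^{-1}C)\cdot\pf(tB)=\pf B\cdot\pf(C+t^2A).
$$
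On the other hand $d_0=1-\tr Y$, because $Y_{kk}=d_k-d_{k-1}$. Comparing
constant terms gives $\pf B\cdot\pf C=1$, and comparing the other coefficients
then gives
$$
  \pf(C+sA)=\pf C\cdot\Big(1-\sum_{p=1}^n s^p\tr F^{p,p}_{AB}\Big),
$$
where $s=t^2$. Now put $s=-1/\lambda$ and multiply by $\lambda^n$.
\end{proof}

\end{document}
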